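# Critical Points of Schatten Quasi-Norm Regularized Semidefinite Programs: An Elementary Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Schatten $p$-regularization is used in sensor network localization to steer a semidefinite relaxation towards low rank. Sze showed that a potential reduction algorithm finds an $\epsilon$-optimal solution or an $\epsilon$-first-order critical point of the regularized problem in polynomial time. The result assumes a bounded feasible region, a lower bound on the linear cost and a strictly feasible starting point.

We give a short, self-contained proof for the same algorithm, with the same assumptions and iteration bound. It also shows that the algorithm always stops at an $\epsilon$-first-order critical point. If the algorithm may be changed and the output may be singular, no potential function is needed: counting ranks gives an exact critical point in at most $n$ steps, where $n$ is the order of the matrix variable. All running times refer to exact real arithmetic with spectral decompositions.

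## 1 Introduction

### 1.1 Background and motivation

Sensor network localization asks for the positions of sensors, given some of the distances between them. The semidefinite programming (SDP) relaxation of Biswas and Ye [2] drops a rank constraint, so its solution may lie in too high a dimension. Ji et al. [8] and Sze [13] penalize high rank with the Schatten $p$-quasi-norm. The main result of [13], Theorems 3.1 and 3.2 there, is that a potential reduction algorithm reaches an $\epsilon$-optimal solution or an $\epsilon$-first-order critical point in polynomial time.

That proof follows the method of Ye [14] and Ge et al. [6]. It begins with a descent lemma, for whose proof the reader is sent to [8]. It then solves a ball-constrained subproblem through its KKT system, proves a proposition that turns small potential into near-optimality, and recovers multipliers for the stopping test.

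Later analyses treat related algorithms. On the nonnegative orthant, Haeser et al. [7] and Su et al. [12] use a similar subproblem and reach the same two alternatives. Dvurechensky and Staudigl [5] handle general cones through self-concordant barriers. The Frank–Wolfe method has a very short analysis for concave objectives (see Yurtsever and Sra [15]), but here each of its steps would require solving an SDP.

We derive two results from one elementary inequality, Lemma 2.1.

1. **The theorem of [13], for the algorithm of [13].** The proof needs no subproblem, no KKT system, no calculus of matrix functions and no separate proposition on near-optimality. Boundedness keeps the objective away from zero, and this shows that the stopping test is always met.
2. **Polynomial-time computability without a potential function.** If we drop the barrier and take the longest feasible step, every step lowers the rank. When the linear cost is bounded below, this leads from any feasible point to an exact, possibly singular, critical point in at most $n$ steps.

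The tools are classical. Lemma 2.1 uses the argument behind Peierls' trace inequality (see [3]). The first result keeps Karmarkar's logarithm estimate [9] and, in compressed form, the stopping certificate of [13]. The second combines Dikin's direction [4] with the rank reduction idea of Barvinok [1] and Pataki [11]; see Li and Xie [10] for a recent use of that idea. Its closest precursor is the observation of Ge et al. [6] that basic feasible solutions are local minimizers of the vector $L_p$ problem. Everything we use is proved below.

Section 2 states the problem and proves the lemma. Section 3 proves the theorem of [13], and Section 4 gives the rank argument.

### 1.2 Preliminaries

On the space $\mathcal S^n$ of real symmetric $n\times n$ matrices we use $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the Frobenius norm $\|\cdot\|_F$. We write $X\succeq0$ and $X\succ0$ for positive semidefinite and positive definite matrices. Powers of such matrices are defined by spectral decomposition.

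As is implicit in [13], we work in exact real arithmetic and regard spectral decompositions and real powers as polynomial-time operations. We make no claim about bit complexity.

## 2 The Schatten $p$-Regularized SDP

### 2.1 Problem Statement

Let $C,A_1,\dots,A_m\in\mathcal S^n$, $b\in\mathbb R^m$, $\mu>0$ and $p\in(0,1]$. The feasible region is
$$
\mathcal F=\{Z\succeq0:\ \langle A_i,Z\rangle=b_i\text{ for }i=1,\dots,m\}.
$$
Throughout, we assume that $\langle C,Z\rangle$ has a lower bound $\theta$ on $\mathcal F$. The problem is
$$
\Gamma^*=\inf_{Z\in\mathcal F}\pi(Z),\qquad \pi(Z)=\langle C,Z\rangle-\theta+\mu\operatorname{tr}Z^p. \tag{2.1}
$$
The analysis in [13] takes $\theta=0$, which is valid for its localization models. In every case,
$$
\pi(Z)\ge\mu\operatorname{tr}Z^p\ge0\qquad\text{for } Z\in\mathcal F. \tag{2.2}
$$

### 2.2 $\epsilon$-First-Order Critical Points

**Definition 2.1** ([13]). Let $\epsilon\ge0$ and $Z\in\mathcal F$. Write $Z=U\Lambda U^T$, where $U$ has orthonormal columns and $\Lambda\succ0$ is diagonal. Then $Z$ is an *$\epsilon$-first-order critical point* if some $y\in\mathbb R^m$ satisfies
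$$
M(y):=U^T\Big(C-\sum_i y_iA_i\Big)U+\mu p\Lambda^{p-1}\succeq0
$$
and
$$
0\le\operatorname{tr}\Big(CZ+\mu pZ^p-\sum_i y_iA_iZ\Big)\le\epsilon\,\pi(Z).
$$
It is *$\epsilon$-optimal* if $\pi(Z)\le\Gamma^*+\epsilon$.

We have cleared the denominator $\pi(Z)$ used in [13]. By (2.2), it is positive unless $Z=0$.

To each $Z\in\mathcal F$ we attach
$$
G=Z^{1/2}CZ^{1/2}+\mu pZ^p,\qquad 
L=\{D\in\mathcal S^n:\langle Z^{1/2}A_iZ^{1/2},D\rangle=0\text{ for all }i\},
$$
and the orthogonal projection $\Pi$ onto $L$. The elements of $G+L^\perp$ are the matrices
$$
S=G-\sum_i y_iZ^{1/2}A_iZ^{1/2}=U\Lambda^{1/2}M(y)\Lambda^{1/2}U^T. \tag{2.3}
$$
Hence $Z$ is an $\epsilon$-first-order critical point exactly when
$$
\text{some } S\in G+L^\perp\text{ satisfies } S\succeq0\text{ and }\operatorname{tr}S\le\epsilon\,\pi(Z). \tag{2.4}
$$

### 2.3 The Step Inequality

**Lemma 2.1.** *Let $Z\in\mathcal F$, and let $D\in L$ satisfy $I+D\succeq0$. Then $Z^+=Z^{1/2}(I+D)Z^{1/2}$ belongs to $\mathcal F$, and*
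$$
\pi(Z^+)\le\pi(Z)+\langle G,D\rangle .
$$

*Proof.* Feasibility is immediate from the definition of $L$. Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $Z$ with eigenvalues $\lambda_j$, and put $d_j=u_j^TDu_j\ge-1$. Expanding $u_j$ in an eigenbasis of $Z^+$ and using the concavity of the scalar function $t^p$, we get
$$
u_j^T(Z^+)^pu_j\le(u_j^TZ^+u_j)^p=\lambda_j^p(1+d_j)^p\le\lambda_j^p(1+pd_j).
$$
Summing over $j$ gives $\operatorname{tr}\,(Z^+)^p\le\operatorname{tr}Z^p+p\langle Z^p,D\rangle$. The linear part of $\pi$ changes by exactly $\langle Z^{1/2}CZ^{1/2},D\rangle$. ∎

## 3 Potential Reduction Algorithm

### 3.1 Assumptions

In this section we make the three assumptions of [13].

1. Every $Z\in\mathcal F$ satisfies $\|Z\|_F\le R$.
2. The lower bound $\theta$ is known.
3. We are given $Z_0\in\mathcal F$ with $Z_0\succeq rI$, where $r>0$.

### 3.2 Algorithm Architecture

Fix $\epsilon>0$, $\rho\ge(n+\sqrt n)/\epsilon$ and $\beta\in(0,2/3)$, and put
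$$
\delta=\beta-\frac{\beta^2}{2(1-\beta)}>0 .
$$
The choice in [13] is $\rho=(n+\sqrt n)/\min\{p,\epsilon\}$ and $\beta=1/3$, which gives $\delta=1/4$.

> **Algorithm 1** (potential reduction [13]). Start from $Z=Z_0$ and repeat:
>
> 1. Set $Q=\rho G/\pi(Z)-I$ and $P=\Pi Q$.
> 2. If $\|P\|_F<1$, return $Z$.
> 3. Set $D=-\beta P/\|P\|_F$ and replace $Z$ by $Z^{1/2}(I+D)Z^{1/2}$.

For linearly independent constraints, $\Pi$ is the operator written $I-\mathcal A^T(\mathcal A\mathcal A^T)^{-1}\mathcal A$ in [13]. An iteration consists of one spectral decomposition, $O(m+1)$ matrix products and one least-squares problem, so it takes polynomial time.

Let $Z_k$ be the iterate after $k$ updates. Since $D\in L$ and $\|D\|_F<1$, every $Z_k$ is feasible and positive definite. In particular, $\pi(Z_k)>0$.

### 3.3 Correctness and Complexity Analysis

**Theorem 3.1.** *A point returned by Algorithm 1 is an $\epsilon$-first-order critical point.*

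*Proof.* Since $P-Q\in L^\perp$, the matrix $S=\frac{\pi(Z)}{\rho}(I+P)$ lies in $G+L^\perp$. From $\|P\|_F<1$ we get $S\succ0$ and $\operatorname{tr}S\le\pi(Z)(n+\sqrt n)/\rho\le\epsilon\,\pi(Z)$. This is (2.4). ∎

**Theorem 3.2.** *Under Assumptions 1–3, define for $t>0$*
$$
N(t)=\frac1\delta\left(\rho\log\frac{\pi(Z_0)}{t}+n\log\frac Rr\right).
$$

*(a) Every iterate $Z_k$ with $k\ge N(\epsilon)$ is $\epsilon$-optimal.*

*(b) Algorithm 1 stops after at most $N(\mu r^p)$ updates.*

*Proof.* Consider an update from $Z$ to $Z^+$. Because $P$ is an orthogonal projection of $Q$, we have $\langle Q,D\rangle=-\beta\|P\|_F\le-\beta$. Each eigenvalue $d$ of $D$ satisfies
$$
d-\log(1+d)=\int_0^d\frac{s\,ds}{1+s}\le\frac{d^2}{2(1-\beta)},
$$
and the squares of these eigenvalues sum to $\beta^2$. Together with Lemma 2.1 and $\log x\le x-1$, this gives
$$
\rho\log\frac{\pi(Z^+)}{\pi(Z)}\le\langle Q+I,D\rangle\le\operatorname{tr}D-\beta\le\log\det(I+D)-\delta .
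$$
Since $\det(I+D)=\det Z^+/\det Z$, summing over $k$ updates yields
$$
\delta k\le\rho\log\frac{\pi(Z_0)}{\pi(Z_k)}+\log\frac{\det Z_k}{\det Z_0}. \tag{3.1}
$$
The last ratio is at most $(R/r)^n$. Hence $k\le N(\pi(Z_k))$, where $N$ is strictly decreasing.

(a) If $k\ge N(\epsilon)$, then $\pi(Z_k)\le\epsilon\le\Gamma^*+\epsilon$.

(b) Some eigenvalue of $Z_k$ is at least $r$. Otherwise $Z_0-Z_k\succ0$, and the bounded set $\mathcal F$ would contain the ray $Z_0+t(Z_0-Z_k)$, $t\ge0$. So $\pi(Z_k)\ge\mu r^p$ by (2.2), and $k\le N(\mu r^p)$. ∎

This completes the proof of the main result of [13].

### 3.4 Comparison of the Bounds

Take the parameters of [13] and $\theta=0$. Put $\Delta=\min\{p,\epsilon\}$ and $K=\|C\|_F+\mu n^{1-p/2}$. To compare orders, suppose that $r\le1\le R$ and $\epsilon\le\min\{1,K\}$. Hölder's inequality gives $\pi(Z_0)\le RK$, so
$$
N(\epsilon)\le\frac{12n}{\Delta}\log\frac{RK}{\epsilon r}.
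$$
By Theorems 3.1 and 3.2(a), an $\epsilon$-first-order critical point or an $\epsilon$-optimal solution is reached within $\lceil N(\epsilon)\rceil$ updates. This is the order stated in [13], reading the $r'$ there as $r$.

The explicit count in [13] also follows from (3.1), without these normalizations. One replaces $\det Z_k\le R^n$ by the arithmetic–geometric mean bound $\det Z_k\le(\pi(Z_k)/(\mu n))^{n/p}$.

Part (b) gives more. The loop in [13] has no test for $\epsilon$-optimality, and (b) shows that it needs none. Moreover, our proof never uses the condition $\rho>n/p$. With $\rho=(n+\sqrt n)/\epsilon$ and the other settings above, the algorithm returns an $\epsilon$-first-order critical point after
$$
O\!\left(\frac n\epsilon\,\log\frac{R\,(n+\|C\|_F/\mu)}{r}\right)
$$
updates. This bound contains neither $1/p$ nor $\log(1/\epsilon)$, although it depends logarithmically on $1/\mu$.

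## 4 Rank Reduction Algorithm

If the aim is only to compute a point satisfying Definition 2.1, Section 3 can be skipped. We now drop Assumptions 1–3 and keep only the existence of $\theta$.

### 4.1 Algorithm Architecture

We remove the barrier term $-I$ from $Q$ and move all the way to the boundary.

> **Algorithm 2** (rank reduction). Start from any $Z=Z_0\in\mathcal F$ and repeat:
>
> 1. Set $P=\Pi G$.
> 2. If $P=0$, return $Z$.
> 3. Set $D=-P/\lambda_{\max}(P)$ and replace $Z$ by $Z^{1/2}(I+D)Z^{1/2}$.

An iteration costs one eigenvalue computation more than an iteration of Algorithm 1.

### 4.2 Correctness and Complexity Analysis

**Theorem 4.1.** *Suppose that $\langle C,Z\rangle$ is bounded below on $\mathcal F$, and let $Z_0\in\mathcal F$. After at most $\operatorname{rank}Z_0\le n$ updates, Algorithm 2 returns a $0$-first-order critical point $Z$ with $\pi(Z)\le\pi(Z_0)$.*

*Proof.* We have $P\in G+L^\perp$. If $P=0$, then (2.4) holds with $S=0$ and $\epsilon=0$.

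Suppose that $P\ne0$. By Lemma 2.1, a step $D=-tP$ with $t>0$ and $I-tP\succeq0$ is feasible and lowers $\pi$ by at least $t\|P\|_F^2$. Since $\pi\ge0$, such $t$ cannot be arbitrarily large. Thus $\lambda_{\max}(P)>0$, and the update is well defined, feasible and decreasing.

Let $v$ be an eigenvector of $P$ for $\lambda_{\max}(P)$. By (2.3), the range of $P$ lies in that of $Z^{1/2}$, so $v=Z^{1/2}w$ for some $w\notin\ker Z$. Then
$$
Z^+w=Z^{1/2}(I+D)v=0 .
$$
Since also $\ker Z\subseteq\ker Z^+$, the rank drops at every update. ∎

Theorem 4.1 does not replace Section 3, because at a singular point Definition 2.1 tests dual feasibility only on the range of $Z$. In fact every extreme point of $\mathcal F$ is critical: if $P\neq0$, then $Z\pm tZ^{1/2}PZ^{1/2}$ are distinct feasible points for small $t>0$. The positive definite output of Algorithm 1 can say more. For $p=1$, weak duality shows that it satisfies $\pi(Z)-\Gamma^*\le\epsilon\,\pi(Z)$, and Algorithm 2 has no such guarantee.

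## 5 Conclusion and Future Works

Under the assumptions of [13], its main theorem follows from Lemma 2.1, one orthogonal projection and one telescoping sum. Boundedness of the feasible region then shows that the algorithm always ends at an approximate critical point. When singular outputs are allowed, Lemma 2.1 and a rank count give an exact critical point.

Since every extreme point is critical, it would be useful to study a stronger notion that also allows the range of $Z$ to rotate. A finite-precision analysis is another natural step, especially for the exact stopping test of Algorithm 2.

## Bibliography

[1] A. I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 13:189–202, 1995.

[2] P. Biswas and Y. Ye. Semidefinite programming for ad hoc wireless sensor network localization. In *Proceedings of IPSN 2004*, pages 46–54, 2004.

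[3] E. Carlen. Trace inequalities and quantum entropy: an introductory course. In *Entropy and the Quantum*, Contemporary Mathematics 529. AMS, 2010.

[4] I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8:674–675, 1967.

[5] P. Dvurechensky and M. Staudigl. Hessian barrier algorithms for non-convex conic optimization. arXiv:2111.00100.

[6] D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 129(2):285–299, 2011.

[7] G. Haeser, H. Liu, and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. arXiv:1702.04300.

[8] S. Ji, K.-F. Sze, Z. Zhou, A. M.-C. So, and Y. Ye. Beyond convex relaxation: a polynomial-time non-convex optimization approach to network localization. In *Proceedings of IEEE INFOCOM*, 2013.

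[9] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[10] Y. Li and W. Xie. On the partial convexification for low-rank spectral optimization: rank bounds and algorithms. arXiv:2305.07638.

[11] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2):339–358, 1998.

[12] Y. Su, C. Zhang, P. Huang, T. Li, and Y. Ye. Scalable first-order interior point trust region algorithms for linearly constrained optimization. arXiv:2604.24488, 2026.

[13] K. F. Sze. *Sensor Network Localization via Schatten Quasi-Norm Minimization: An Interior-Point Approach*. MPhil thesis, The Chinese University of Hong Kong, 2013.

[14] Y. Ye. On the complexity of approximating a KKT point of quadratic programming. *Mathematical Programming*, 80:195–211, 1998.

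[15] A. Yurtsever and S. Sra. CCCP is Frank–Wolfe in disguise. arXiv:2206.12014.
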